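# Counterfactual and Semifactual Explanations in Abstract Argumentation: One Reduction for the Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Alfano, Greco, Parisi and Trubitsyna classified the complexity of existence, verification, and credulous and skeptical acceptance for counterfactual and semifactual labellings of finite argumentation frameworks. Their classification covers the complete, stable, preferred and semi-stable semantics, with distance measured by the number of arguments whose label changes. We give a short, self-contained proof of all 32 entries. It rests on one construction, in which the counterfactuals of one labelling are exactly the semifactuals of another. The construction also shows that the acceptance problems, for which their bounds do not match, are $\Theta_2^p$-complete under complete and stable semantics and $\Theta_3^p$-complete under preferred and semi-stable semantics.

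## 1 Introduction

An Argumentation Framework (AF) is a directed graph of arguments and attacks (Dung 1995). A semantics selects the labellings that count as coherent outcomes, and there are usually several. One way to explain an outcome is to compare it with the others. A *counterfactual* is a nearest outcome in which a goal argument has a different label. A *semifactual* is a most distant outcome in which the goal has the same label (Alfano et al. 2024).

**Example 1.** A seminar is being planned. The arguments `online` and `onsite` attack each other, as do `morning` and `evening`, and `onsite` attacks `stream`. Under stable semantics, start from the plan accepting `onsite` and `morning`. The plan accepting `online`, `stream` and `morning` differs from it in three labels. It is the only counterfactual w.r.t. `onsite`, and also the only semifactual w.r.t. `morning`. □

The main result of Alfano et al. (2024), stated there as Theorems 1–8 and collected in their Table 1, classifies eight problems under four semantics. The lower bounds can all be obtained at once. We encode a formula in an AF with two known labellings, which play the roles of the all-false and the all-true assignment. Being close to the first then means the same as being far from the second. Each of the eight problems reveals whether the formula has a solution.

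**Contributions.**

- We prove the whole classification (Theorem 1) from one construction and two lemmas. No hardness result about argumentation is assumed. The reductions start from satisfiability and its two-quantifier version.
- With the same construction, we show that the upper bounds for the four acceptance problems are tight (Theorem 2). The proof of Theorem 1 does not depend on this.

## 2 Preliminaries

### 2.1 Complexity Classes

We use the classes $\Sigma_h^p$ and $\Pi_h^p$ of the polynomial hierarchy, with $\Sigma_0^p=\Pi_0^p=P$. The class $\Theta_{h+1}^p$ contains the problems decidable in polynomial time with $O(\log n)$ queries to a $\Sigma_h^p$ oracle. All reductions are polynomial-time many-one reductions.

We identify a truth assignment with its set of true variables. Let $\varphi$ be a CNF formula over disjoint sets of variables $U$ and $Y$, and let $h\in\{1,2\}$. We define a *solution* of $\varphi$ as follows.

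- For $h=1$, we take $Y=\emptyset$, and a solution is a model $I\subseteq U$ of $\varphi$.
- For $h=2$, a solution is a set $I\subseteq U$ such that no model $J$ of $\varphi$ has $J\cap U=I$.

Deciding whether $\varphi$ has a solution is $\Sigma_h^p$-complete (Cook 1971; Stockmeyer 1976; Wrathall 1976).

### 2.2 Argumentation Framework

An AF is a pair $\Lambda=\langle A,R\rangle$ with $A$ finite and $R\subseteq A\times A$. The *range* of $E\subseteq A$ consists of $E$ and the arguments it attacks. A set $E$ is *conflict-free* if it attacks none of its members, and it *defends* an argument if it attacks all attackers of that argument. It is *admissible* if it is conflict-free and defends its members. An admissible set is an extension that is:

- *complete* ($\mathtt{co}$) if it contains every argument it defends;
- *stable* ($\mathtt{st}$) if its range is $A$;
- *preferred* ($\mathtt{pr}$) if it is $\subseteq$-maximal among admissible sets;
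- *semi-stable* ($\mathtt{sst}$) if its range is $\subseteq$-maximal among the ranges of admissible sets.

Equivalently, a semi-stable extension is a preferred extension whose range is maximal among the ranges of preferred extensions (Caminada 2006).

The *labelling* of an extension $E$ assigns **in** to $E$, **out** to the arguments attacked by $E$, and **und** to the rest. We write $\sigma(\Lambda)$ for the set of labellings of $\sigma$-extensions. The distance $\delta(L,M)$ is the number of arguments on which $L$ and $M$ differ.

Throughout the paper,
$$h=1 \text{ if } \sigma\in\{\mathtt{co},\mathtt{st}\},\qquad h=2 \text{ if } \sigma\in\{\mathtt{pr},\mathtt{sst}\}.$$
Testing whether $M\in\sigma(\Lambda)$ is in $\Pi_{h-1}^p$. For $h=1$ one checks the definition directly. For $h=2$ one checks admissibility, and a failure of maximality is witnessed by another admissible set.

## 3 Counterfactual and Semifactual Reasoning

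The following definitions are those of Alfano et al. (2024).

**Definition 1.** Let $L\in\sigma(\Lambda)$ and $g\in A$. A labelling $M\in\sigma(\Lambda)$ is *CF-eligible* if $M(g)\ne L(g)$, and *SF-eligible* if $M(g)=L(g)$. The set $\mathcal{CF}^\sigma(g,L)$ of *counterfactuals* consists of the CF-eligible labellings at minimum distance from $L$. The set $\mathcal{SF}^\sigma(g,L)$ of *semifactuals* consists of the SF-eligible labellings at maximum distance from $L$.

**Definition 2.** Given $\Lambda$, $g$ and $L\in\sigma(\Lambda)$, the counterfactual problems are:

- $\mathsf{CF\text{-}EX}(g,k,L)$: is some CF-eligible labelling at distance at most $k$ from $L$?
- $\mathsf{CF\text{-}VE}(g,L,L')$: is $L'$ a counterfactual?
- $\mathsf{CF\text{-}CA}(g,L,g')$: is $g'$ labelled **in** by some counterfactual?
- $\mathsf{CF\text{-}SA}(g,L,g')$: is $g'$ labelled **in** by every counterfactual?

The four $\mathsf{SF}$ problems are obtained by writing "SF-eligible", "at least $k$" and "semifactual" instead.

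**Theorem 1** (Alfano et al. 2024, Theorems 1–8). *Let $\sigma\in\{\mathtt{co},\mathtt{st},\mathtt{pr},\mathtt{sst}\}$. For both counterfactuals and semifactuals:*

- *$\mathsf{EX}$ is $\Sigma_h^p$-complete;*
- *$\mathsf{VE}$ is $\Pi_h^p$-complete;*
- *$\mathsf{CA}$ is $\Sigma_h^p$-hard and in $\Theta_{h+1}^p$;*
- *$\mathsf{SA}$ is $\Pi_h^p$-hard and in $\Theta_{h+1}^p$.*

*Proof (membership).* Consider the question whether there is an eligible $M$ with $\delta(L,M)$ in a given interval, optionally requiring $M(g')=\mathbf{in}$ or $M(g')\neq\mathbf{in}$. It is in $\Sigma_h^p$, since we can guess $M$ and run the $\Pi_{h-1}^p$ test.

$\mathsf{EX}$ is such a question. The answer to $\mathsf{VE}$ is negative iff $L'$ is not eligible or some eligible labelling is strictly closer (for SF, strictly farther). This is a $\Sigma_h^p$ condition.

For $\mathsf{CA}$ and $\mathsf{SA}$, binary search in $\{0,\dots,|A|\}$ finds the optimal distance with $O(\log|A|)$ questions, or finds that nothing is eligible. One more question tells whether an eligible labelling at that distance accepts $g'$, respectively fails to accept it. □

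Hardness is proved in the next section.

## 4 CNF Mapping

We first attach an AF to a formula and list its extensions. We then choose the formula so that counterfactuals and semifactuals coincide.

### The Framework

Let $\psi$ be a CNF formula over a set $V\ne\emptyset$ that contains the clause $v\vee\neg v$ for every $v\in V$, and let $X\subseteq V$. We write $\bar\ell$ for the complement of a literal $\ell$.

**Definition 3.** The arguments of $\Lambda(\psi,X)$ are the literals over $V$, the clauses of $\psi$, and, for each literal $\ell$ over $X$, a *selector* $s_\ell$ and a *marker* $m_\ell$. The attacks are as follows:

- a literal $\ell$ attacks $\bar\ell$ and the clauses containing $\ell$;
- a clause attacks itself and all literals;
- a selector $s_\ell$ attacks $s_{\bar\ell}$, $\bar\ell$ and $m_\ell$;
- a marker attacks itself.

For $I\subseteq X$, let $S_I$ be the set of selectors $s_\ell$ with $\ell$ true in $I$. For a model $J$ of $\psi$, let $E_J$ consist of $S_{J\cap X}$ and the literals true in $J$. Call $I\subseteq X$ *blocked* if no model $J$ of $\psi$ has $J\cap X=I$.

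**Lemma 1.** *In $\Lambda(\psi,X)$, with $J$ ranging over the models of $\psi$:*

*(a) If $X=\emptyset$, the stable extensions are the sets $E_J$, and the complete extensions are these sets and $\emptyset$.*

*(b) The preferred extensions are the sets $E_J$ and the sets $S_I$ with $I$ blocked. All of them are semi-stable.*

*Proof.* We first show that the admissible sets are exactly the sets $E_J$ and the subsets of the sets $S_I$.

A subset of $S_I$ is admissible because each selector attacks its only attacker. The set $E_J$ is conflict-free, and its range omits only the markers $m_\ell$ with $\ell$ false in $J$. These attack only themselves, so $E_J$ is admissible.

Conversely, let $E$ be admissible. It contains no clause or marker, since these attack themselves. If it contains no literal, it is a conflict-free set of selectors, and so lies in some $S_I$. If it contains a literal, it must attack every clause, and so contains a literal of every clause. In particular it contains exactly one of $v,\neg v$ for each $v$. Its literals therefore describe a model $J$. A literal $\ell\in E$ over $X$ is attacked by $s_{\bar\ell}$, whose only attacker is $s_\ell$. Hence $S_{J\cap X}\subseteq E$, and conflict-freeness gives $E=E_J$.

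(a) Here the admissible sets are $\emptyset$ and the sets $E_J$. Each $E_J$ has full range, so it is stable and complete. The empty set is not stable, and it is complete because every argument has an attacker.

(b) We have $S_I\subseteq E_J$ iff $J\cap X=I$, so the maximal admissible sets are as stated. The markers in the range of a preferred extension determine its set of selectors $S_I$, one marker for each variable of $X$. Thus two preferred extensions with comparable ranges have the same $S_I$. If $I$ is blocked, both equal $S_I$. Otherwise both are of the form $E_J$, and their ranges are equal. So no such range properly contains another. □

### The Reduction

Let $\varphi$ be a formula over $U\cup Y$ as in Section 2.1. Take fresh variables $a,b$, and put $W=U\cup\{a,b\}$ and $V=W\cup Y$. Let $\psi$ consist of the following clauses:

1. $c\vee a\vee\neg b$, for every clause $c$ of $\varphi$;
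2. $v\vee\neg v$, for every $v\in V$;
3. if $h=1$, the clauses $\neg a\vee w$ for $w\in W$; if $h=2$, the single clause $\bigvee_{w\in W}\neg w$.

In both cases $\emptyset$ is a model of $\psi$. Let $L_0$ be the labelling of $E_\emptyset$, and let
$$\mathcal S=\{W\}\ \cup\ \{\,I\cup\{b\} : I \text{ is a solution of }\varphi\,\}.$$
The remaining data depend on $h$. Below, $I\in\mathcal S$ and $\ell$ is a literal over $W$.

| | AF $\Lambda$ | goal $g$ | $L_I$ is the labelling of | argument $[\ell]$ |
|---|---|---|---|---|
| $h=1$ | $\Lambda(\psi,\emptyset)$ | the literal $b$ | $E_I$ | $\ell$ |
| $h=2$ | $\Lambda(\psi,W)$ | the clause $b\vee\neg b$ | $S_I$ | $s_\ell$ |

Thus $L_I$ labels $[\ell]$ **in** iff $\ell$ is true in $I$. The objects $\Lambda$, $g$, $L_0$ and $L_W$ are computable from $\varphi$ in polynomial time.

**Lemma 2.** *$L_0$ and $L_W$ are $\sigma$-labellings of $\Lambda$ that differ on $g$, and*
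$$\mathcal{CF}^\sigma(g,L_0)\;=\;\mathcal{SF}^\sigma(g,L_W)\;=\;\{\,L_I : I \text{ has minimum cardinality in } \mathcal S\,\}.$$

*Proof.* **Case $h=1$.** The models of $\psi$ containing $b$ are exactly the members of $\mathcal S$. Indeed, if $a$ is true, clauses (3) force the assignment $W$, which is a model. If $a$ is false, clauses (3) hold and clauses (1) reduce to $\varphi$.

By Lemma 1(a), $L_0$ is a $\sigma$-labelling with $g$ **out**, and the $\sigma$-labellings with $g$ **in** are the $L_I$. The only labelling with $g$ **und** is the all-**und** labelling, which occurs under $\mathtt{co}$. All clauses are **out** in $L_0$ and in each $L_I$, so
$$\delta(L_0,L_I)=2|I|,\qquad \delta(L_W,L_I)=2\,|W\setminus I|.$$
The all-**und** labelling is at distance $|A|>2|W|$ from $L_0$, so it is not a counterfactual. The claim follows.

**Case $h=2$.** The blocked subsets of $W$ are exactly the members of $\mathcal S$. Indeed, $W$ falsifies clause (3), and every other subset satisfies it. Clauses (1) hold outright unless $a$ is false and $b$ is true, in which case they reduce to $\varphi$.

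By Lemma 1(b), the $\sigma$-labellings are those of the sets $E_J$, which include $L_0$ and have $g$ **out**, and the $L_I$, which have $g$ **und**. So the $L_I$ are the eligible labellings on both sides.

Clauses and literals over $Y$ are **und** in every $L_I$ and are not **und** in $L_0$. The remaining arguments come in groups of six, one group for each $w\in W$:

| | $s_w$ | $s_{\neg w}$ | $m_w$ | $m_{\neg w}$ | $w$ | $\neg w$ |
|---|---|---|---|---|---|---|
| $L_0$ | out | in | und | out | out | in |
| $L_I$, if $w\notin I$ | out | in | und | out | out | und |
| $L_I$, if $w\in I$ | in | out | out | und | und | out |

The first two rows agree in five places, and the third differs from both everywhere. Hence
$$\delta(L_0,L_I)=|A|-5\,|W\setminus I|,\qquad \delta(L_W,L_I)=6\,|W\setminus I|.$$
The first distance is minimum, and the second maximum, exactly when $|I|$ is minimum. □

**Example 2.** Let $h=2$, $U=\{u\}$, $Y=\{y\}$ and $\varphi=(\neg u\vee y)\wedge(\neg u\vee\neg y)$. The only solution is $\{u\}$, so $\mathcal S=\{W,\{u,b\}\}$. The AF has 27 arguments, and $L_W$ differs from $L_0$ on all of them. The labelling $L_{\{u,b\}}$ is at distance 22 from $L_0$ and 6 from $L_W$. It is the only counterfactual of $L_0$ and the only semifactual of $L_W$. □

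*Proof of Theorem 1 (hardness).* Let $\mathcal M$ be the common set in Lemma 2, and let $d=\delta(L_0,L_W)\geq 1$.

- If $\varphi$ has no solution, then $\mathcal M=\{L_W\}$, and $L_W$ accepts $[a]$ but not $[\neg a]$.
- If $\varphi$ has a solution, the smallest members of $\mathcal S$ omit $a$. Then $\mathcal M$ is nonempty, $L_W\notin\mathcal M$, and every member of $\mathcal M$ accepts $[\neg a]$ but not $[a]$.

Moreover, $L_W$ is eligible on both sides, at distance $d$ from $L_0$ and at distance $0$ from itself. So an eligible labelling with a strictly better distance exists iff $L_W\notin\mathcal M$. This gives all eight reductions:

| Counterfactual query | Semifactual query | True iff $\varphi$ has |
|---|---|---|
| $\mathsf{CF\text{-}EX}(g,d-1,L_0)$ | $\mathsf{SF\text{-}EX}(g,1,L_W)$ | a solution |
| $\mathsf{CF\text{-}VE}(g,L_0,L_W)$ | $\mathsf{SF\text{-}VE}(g,L_W,L_W)$ | no solution |
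| $\mathsf{CF\text{-}CA}(g,L_0,[\neg a])$ | $\mathsf{SF\text{-}CA}(g,L_W,[\neg a])$ | a solution |
| $\mathsf{CF\text{-}SA}(g,L_0,[a])$ | $\mathsf{SF\text{-}SA}(g,L_W,[a])$ | no solution |

Since having a solution is $\Sigma_h^p$-complete, the theorem follows. □

## 5 Discussion

**Exact complexity of acceptance.** The proof above used only whether $\varphi$ has a solution. Lemma 2 also identifies the smallest solutions, and this closes the gap in Theorem 1.

**Theorem 2.** *$\mathsf{CF\text{-}CA}$, $\mathsf{CF\text{-}SA}$, $\mathsf{SF\text{-}CA}$ and $\mathsf{SF\text{-}SA}$ are $\Theta_2^p$-complete for $\sigma\in\{\mathtt{co},\mathtt{st}\}$ and $\Theta_3^p$-complete for $\sigma\in\{\mathtt{pr},\mathtt{sst}\}$.*

*Proof.* Membership is part of Theorem 1. For hardness, let $K\in\Theta_{h+1}^p$ be decided by a machine $N$ with an oracle $O\in\Sigma_h^p$. We may assume that $N$ respects its time and query bounds whatever answers it receives. Membership in $O$ has certificates of a fixed polynomial length, checked by a $\Pi_{h-1}^p$ predicate.

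Given an input $z$, run $N$ on all sequences of answers. This lists, in polynomial time, the distinct queries $q_1,\dots,q_t$ that $N$ may ask.

Introduce variables $n_1,\dots,n_t$, a variable $r$, and a block of certificate variables for each $q_i$. Give each variable other than the $n_i$ a twin. Call an assignment $I$ *good* if:

1. exactly one variable of each twin pair is true;
2. whenever $n_i\notin I$, the $i$-th block is a certificate for $q_i\in O$;
3. $r\in I$ iff $N$ accepts $z$ when precisely the $q_i$ with $n_i\in I$ are answered "no".

Being good is a $\Pi_{h-1}^p$ property of $(z,I)$. We use the Cook–Levin construction in the following form. For an NP property of $(z,I)$, one can compute from $z$ a CNF formula with auxiliary variables such that $I$ extends to a model iff the property holds.

- For $h=2$, apply it to "not good" and put the auxiliary variables in $Y$.
- For $h=1$, apply it to "good". Give each auxiliary variable $v$ a twin $v'$ by adding $v\vee v'$ and $\neg v\vee\neg v'$, and put all variables in $U$.

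In both cases we obtain a formula $\varphi$ whose solutions, with any auxiliary variables and their twins removed, are exactly the good assignments. Because of the twins, the size of a solution is a constant plus the number of true variables $n_i$.

By condition 2, $n_i$ is true whenever $q_i\notin O$. Some good assignment makes no other $n_i$ true. Hence $\varphi$ has solutions, and the smallest ones encode the correct oracle answers. By condition 3, they all contain $r$ if $z\in K$, and none does otherwise.

The smallest members of $\mathcal S$ are these solutions with $b$ added. By Lemma 2, each of the four acceptance queries with $g'=[r]$ is true iff $z\in K$. □

**Conventions.** In all our reductions the sets of counterfactuals and semifactuals are nonempty, so the lower bounds do not rely on vacuous skeptical acceptance. The bounds also hold if $L\in\sigma(\Lambda)$ must be checked rather than assumed, since this test is in $\Pi_{h-1}^p$.

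**Weighted distances.** Alfano et al. also discuss distances that assign a weight to each change of label. Theorems 1 and 2 remain true when these weights are nonnegative integers given in unary as part of the input. The distance $\delta$ is a special case, and the binary search still takes logarithmically many queries. We make no claim for exponentially large weights.

## 6 Related Work

The problems and the statement of Theorem 1 are due to Alfano et al. (2024). Their arXiv text, on which this paper is based, states the results without proofs, apart from an outline of the upper bound for verification. Our membership argument is the routine one and follows that outline. We have not compared our reduction with any proofs in their proceedings version.

The ingredients of Definition 3 are classical. Literal and clause arguments come from the translation of Dimopoulos and Torres (1996). Letting a preferred extension choose an outer assignment that may fail to extend to a model is the idea of Dunne and Bench-Capon (2002). Self-attacking markers that make ranges incomparable were used for semi-stable semantics by Dvořák and Woltran (2010). Planting a known solution with fresh variables is folklore. What we add is the arrangement behind Lemma 2: the goal filters out unwanted labellings, and the distances from two fixed labellings order the remaining ones in opposite ways.

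The closest earlier work on distances is by Kim, Ordyniak and Szeider (2014). Their ADJUST problem is an extension-based analogue of $\mathsf{CF\text{-}EX}$, for which they prove NP-hardness and parameterized lower bounds. Their reductions also use self-attacking arguments to force all-or-nothing admissible sets. Fichte et al. (2026) study the complexity of finding two extensions at a prescribed distance, with neither extension given in the input.

Recovering oracle answers by optimizing the number of certified queries, as in Theorem 2, is a standard technique for bounded-query classes (see Wagner 1990). For $h=1$, that step is essentially the known $\Theta_2^p$-hardness of reasoning about minimum-cardinality models (see Creignou, Pichler and Woltran 2018).

## 7 Conclusions and Future Work

We have derived the classification of Alfano et al. from one construction in which counterfactuals and semifactuals coincide, and we have made its acceptance bounds tight. Consequently, under each of the four semantics, every counterfactual problem is polynomial-time equivalent to its semifactual counterpart. Our frameworks use self-attacks and arguments of unbounded degree. A natural next question is which lower bounds survive when the attack graph is restricted.
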